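# Minimum Entropy Estimation under Feedback: what can be attained when the dependence of the errors is unknown?

Claude

*Autonomous unpublished manuscript*

**Summary.** In a sequential experiment each design point is computed from earlier responses. If the errors are serially dependent, the design becomes correlated with them, and both least squares and the entropy of the pooled residuals can select a wrong parameter value. We treat nonlinear regression with stationary ergodic errors of entirely unknown law. The response function is bounded and smooth. The design rule is time-invariant, forgets its initial state, and uses recorded random numbers that suffice to identify the parameters. When the Fisher information of one error given all the others is finite, we determine the exact semi-parametric information bound, and show that the law of the residuals is a least favourable error law. The bound is attained by minimizing the difference between a pooled and a conditional entropy of blocks of residuals, with no preliminary estimate, sample splitting or knowledge of the rule. If the Fisher information is infinite, this estimator is still $\sqrt n$-consistent and gives asymptotically valid confidence regions. Adaptive estimation is in general impossible under feedback, even when the errors happen to be independent, and we compute the loss in that case.

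**Key words:** Closed-loop identification, efficiency, entropy, ergodic errors, semi-parametric models, sequential design

## 1 Introduction

We study an experiment whose responses and design points obey

$$Y_j=\eta(\bar\theta,X_j)+\varepsilon_j,\qquad X_j=\Pi(X_{j-1},Y_{j-1},U_j),\qquad j=1,\dots,n, \tag{1}$$

starting from a fixed state $(X_0,Y_0)$. The function $\eta$ is known, and $\bar\theta\in\Theta\subset\mathbb R^p$ is to be estimated. The variable $X_j$ lies in a standard Borel space and holds the design point together with any memory needed by the measurable rule $\Pi$. The random numbers $U_j$ are i.i.d. uniform on $[0,1]$, and are recorded with $X_j$ and $Y_j$. The errors $\varepsilon=(\varepsilon_j)_{j\in\mathbb Z}$ form a stationary ergodic sequence, independent of $U=(U_j)_{j\in\mathbb Z}$. Their law $P$ is unknown and is subject to no moment, symmetry or mixing condition.

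For i.i.d. symmetric errors and a design chosen in advance, ignorance of the error density costs nothing asymptotically: estimation can be *adaptive* (Stein, 1956; Stone, 1975; Bickel, 1982). Pronzato, Thierry and Wolsztynski (2004), hereafter PTW, proposed to achieve this by minimizing an estimated entropy of the residuals. Sequential designs can be analysed by martingale methods when each error is unpredictable from the past (Lai and Wei, 1982). Adaptivity also extends to parametric dynamics driven by i.i.d. innovations (Steigerwald, 1992; Drost et al., 1997). Recently, Liu and Mu (2026) proved efficiency of a kernel profile likelihood for i.i.d. errors independent of the input, and Kengne and Wade (2026) listed the efficiency of entropy minimization with dependent data as an open question.

When feedback and dependence occur together, $X_j$ carries information about $\varepsilon_j$ and these arguments fail. The closest results known to us come from two other fields. For linear systems under linear feedback, the variance of prediction-error estimates involves only the externally driven part of the input once the order of the linear noise model tends to infinity (Forssell and Ljung, 1999). For independent treatment histories of fixed length, Robins (1994) bases estimation on the randomization. Neither gives an information bound for a single trajectory of (1) with $P$ unrestricted.

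To describe that bound, suppose that the conditional law of $\varepsilon_j$ given all the other errors, past and future, almost surely has an absolutely continuous density $f_j$. Put

$$\xi_j=-f_j'(\varepsilon_j)/f_j(\varepsilon_j),\qquad J=\mathrm E\,\xi_0^2,$$

with $J=\infty$ if there is no such density. Let $g_j$ be the gradient $\nabla\eta(\bar\theta,X_j)$ in the stationary regime of (1). Under conditions H1–H3 of Section 2 (boundedness and smoothness, forgetting, identification by the randomization), and for $J<\infty$, we prove that the efficient information is

$$\mathbf M=\sum_{l\in\mathbb Z}\mathrm E\big[\xi_0\,\xi_l\,\mathrm{Cov}(g_0,g_l\mid\varepsilon)\big]. \tag{2}$$

The only informative variation in the design is therefore the variation seen when the experiment is rerun with new random numbers and *the same errors*.

The criterion is introduced in Section 2. Section 3 shows that no estimator improves on $\mathbf M^{-1}$ in the local minimax sense, and gives two examples. Section 4 shows that entropy minimization attains this bound.

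## 2 Minimizing entropy under feedback

Let $e_j(\theta)=Y_j-\eta(\theta,X_j)$. Call a map $c:\mathbb R^n\to\mathbb R^n$ *predictable* if it is measurable and $c_j(y)$ depends only on $y_1,\dots,y_{j-1}$. By Fubini's theorem, $y\mapsto y+c(y)$ is then a bijection that preserves Lebesgue measure. Given $U$, the residuals are obtained from the errors by such a map. Hence, whenever the entropies are finite,

$$H\big(e_1(\theta),\dots,e_n(\theta)\mid U\big)=H(\varepsilon_1,\dots,\varepsilon_n)\quad\text{for all }\theta. \tag{3}$$

This conservation law underlies the information-theoretic forms of Bode's integral; see Martins and Dahleh (2008). Since conditioning reduces entropy, it shows that the joint entropy of all the residuals is smallest at $\bar\theta$, whatever the feedback.

Only entropies of short, smoothed blocks can be estimated, and for these (3) no longer holds. We therefore estimate the conditional entropy too, and subtract it. PTW (Section 4) note that the entropy of the pooled residuals bounds their entropy given the design point from above. Our criterion is the gap in that inequality, with blocks in place of single residuals and the random numbers in place of the design point. The gap is a mutual information, which connects the method to estimation by minimum distance from independence in i.i.d. samples (Manski, 1983; Brown and Wegkamp, 2002).

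Choose a block length $k$, a power of two $q$, a bandwidth $h$ and a period $A$, all deterministic functions of $n$, such that

$$k,\ q,\ A\to\infty,\qquad h\to0,\qquad k\log(qA/h)=o(\log n). \tag{4}$$

For instance, $k$ may be of order $\sqrt{\log n}$, with $q$, $A$ and $1/h$ of order $\log n$. Put $N=n-k+1$, and for $0\le i<N$ define

$$e_{[i]}(\theta)=(e_{i+1}(\theta),\dots,e_{i+k}(\theta)),\qquad W_i=(\lceil qU_{i+1}\rceil,\dots,\lceil qU_{i+k}\rceil).$$

On the torus $(\mathbb R/A\mathbb Z)^k$ we use the wrapped Cauchy kernel

$$\varphi(z)=\prod_{b=1}^k\sum_{l\in\mathbb Z}\frac{h}{\pi\{h^2+(z_b+lA)^2\}}.$$

Let $\hat f^{\theta}$ be the average of $\varphi(\cdot-e_{[i]}(\theta))$ over all blocks, and $\hat f^{\theta,w}$ its average over the $N_w$ blocks with $W_i=w$. With $H(f)=-\int f\log f$, the estimator $\hat\theta^n$ is any measurable global minimizer on $\Theta$ of

$$\hat H_n(\theta)=\frac1k\Big\{H(\hat f^{\theta})-\sum_{w:N_w>0}\frac{N_w}{N}H(\hat f^{\theta,w})\Big\}. \tag{5}$$

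The rule $\Pi$ does not enter (5).

A *run at $\theta$* means a solution of (1) with $\theta$ in place of $\bar\theta$, for given errors and random numbers. We write $\|\cdot\|$ for $L^2$ norms, and assume the following throughout.

**H1.** $\Theta$ is compact and convex, with $\bar\theta$ in its interior. The function $\eta(\cdot,x)$ is $C^3$, and its derivatives of orders 0 to 3 are bounded uniformly in $x$.

**H2.** There are functions $\delta_l=\delta_l(U_1,U_2,\dots)$ with $\sum_{l\ge1}\|\delta_l\|<\infty$ and the following property. Any two runs with the same $\theta$, errors and random numbers, but arbitrary initial states, satisfy $\|\eta(\cdot,X_l)-\eta(\cdot,X_l')\|_{C^2}\le\delta_l$.

This is a coupling condition in the spirit of Wu (2005). Put $\delta_{j,l}=\delta_l(U_{j+1},U_{j+2},\dots)$, let $\delta_{j,0}\ge1$ be a constant bounding all such $C^2$ distances, and set $\tau_j=\sum_{l\ge0}\delta_{j,l}\in L^2$. Altering $U_j$ or $\varepsilon_j$ changes $\eta(\cdot,X_{j+l})$ by at most $\delta_{j,l}$.

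If (1) is started at time $-m$ and $m\to\infty$, H2 shows that $\eta(\cdot,X_j)$ converges in $C^2$, for almost every $U$ and uniformly in the errors. The limit $\eta_j^*$ is a stationary function of $(\varepsilon_i)_{i<j}$ and $(U_i)_{i\le j}$. Define

$$g_j=\nabla\eta_j^*(\bar\theta),\qquad e_j^*(\theta)=\varepsilon_j+\eta_j^*(\bar\theta)-\eta_j^*(\theta).$$

The actual experiment satisfies $\sum_{j\ge1}\|\eta(\cdot,X_j)-\eta^*_j\|_{C^2}\le\tau_0$, so it can be replaced by the stationary one in ergodic averages. The pair $(\varepsilon,U)$ is ergodic because $U$ is i.i.d. and independent of $\varepsilon$.

**H3.** For some $c>0$ and all $\theta\in\Theta$, $\ \mathrm{Var}\{\mathrm E[\eta_0^*(\theta)-\eta_0^*(\bar\theta)\mid U]\}\ge c|\theta-\bar\theta|^2$.

This excludes an intercept, which could not be separated from errors of unknown level.

Two kinds of rule satisfy H2. In the first, the design point is any measurable function of $U_j$ and the last $m$ points and responses, but depends on $U_j$ alone when $U_j$ lies in some set of positive measure. Two runs coalesce after $m$ consecutive forced steps of this kind. H3 then holds if $\eta(\theta,\cdot)-\eta(\bar\theta,\cdot)$ has variance at least $c|\theta-\bar\theta|^2$ over the forced points. In the second kind, the state space is a bounded metric space, $x\mapsto\eta(\cdot,x)$ is Lipschitz into $C^2$, and $x\mapsto\Pi(x,\eta(\theta,x)+e,u)$ is a contraction uniformly in $(\theta,e,u)$. Rules that accumulate the whole past without forgetting, and unbounded response functions, are not covered.

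Both main proofs use martingales in $U$, with the errors held fixed. Let $\mathcal F_j=\sigma(\varepsilon,\,U_i:i\le j)$. If $J<\infty$, define

$$D_j=\sum_{i\ge j}\xi_i\{\mathrm E(g_i\mid\mathcal F_j)-\mathrm E(g_i\mid\mathcal F_{j-1})\},\qquad \Delta_n=\frac1{\sqrt n}\sum_{j=1}^nD_j .$$

The term in braces is bounded by $C\,\mathrm E\delta_{j,i-j}$, so the series converges in $L^2$. Integration by parts in the conditional density $f_j$ gives

$$\mathrm E[\xi_jG(\varepsilon,U)]=\mathrm E[\partial_jG(\varepsilon,U)],\qquad \partial_j=\partial/\partial\varepsilon_j, \tag{6}$$

for every bounded measurable $G$ that is $C^1$ in $\varepsilon_j$ with bounded derivative. Since $g_j$ does not depend on $\varepsilon_j$, applying (6) will require no smoothness of $\Pi$.

Let $\mathcal T$ be the class of functions $T(y,u)$ of two sequences such that:

- $T$ depends on finitely many $y_i$, and is smooth with compact support in them;
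- $T$ depends on finitely many binary digits of finitely many $u_i$, $i\le0$;
- $\int T\,du_0=0$.

Write $T_j$ for $T$ shifted by $j$. Omitted arguments are $(\varepsilon,U)$. Put $d(T)=\sum_i\mathrm E[g_i\,\partial_iT]$, and let $\sum'$ denote summation over $\sqrt n\le j\le n-\sqrt n$.

**Lemma 1.** *(a) There are finitely many $T^l\in\mathcal T$ and $c>0$ such that $\max_l|\mathrm E\,T^l(e^*(\theta),U)|\ge c|\theta-\bar\theta|$ on $\Theta$. The vectors $d(T^l)$ span $\mathbb R^p$.*

*(b) If $T\in\mathcal T$ and $\sqrt n(\theta_n-\bar\theta)\to t$, then*

$$\frac1{\sqrt n}{\sum}'T_j(e(\theta_n),U)=\frac1{\sqrt n}\sum_{j=1}^nT_j-t^\top d(T)+o_p(1),\qquad \frac1n{\sum}'T_j^2(e(\theta_n),U)\xrightarrow{\rm p}\mathrm ET^2 .$$

*(c) If $J<\infty$, then $d(T)=\mathrm E[D_0T]$, $\ \mathbf M=\mathrm E[D_0D_0^\top]\succ0$ and $\Delta_n\xrightarrow{\rm d}\mathcal N(\mathbf 0,\mathbf M)$. Every $t^\top D_0$ is an $L^2$ limit of elements of $\mathcal T$.*

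*Proof.* (a) Put $v_i(\theta)=\eta_i^*(\theta)-\eta^*_i(\bar\theta)$. By H1, the variables $v_0(\theta)/|\theta-\bar\theta|$ form a relatively compact subset of $L^2$. By H3, every element of its closure has a nonconstant conditional mean given $(U_i)_{i\le0}$.

Consider dyadic step functions $a$ of finitely many $u_i$, $i\le0$, with $\int a\,du_0=0$. Their backward shifts span a dense set of centred functions of $(U_i)_{i\le 0}$. Compactness thus gives finitely many pairs $(a_l,i_l)$ with $\max_l|\mathrm E[a_l(U)v_{i_l}(\theta)]|\ge2c|\theta-\bar\theta|$.

Take $T^l=a_l(u)\psi(y_{i_l})$, where $\psi\in C_c^\infty$, $|\psi'|\le1$ and $\psi(y)=y$ on $[-K,K]$. Since $\mathrm ET^l=0$,

$$\big|\mathrm ET^l(e^*(\theta),U)+\mathrm E[a_lv_{i_l}(\theta)]\big|\le C|\theta-\bar\theta|\,\mathrm P(|\varepsilon_0|>K-C).$$

A large $K$ gives the first claim. The gradient of $\mathrm ET^l(e^*(\theta),U)$ at $\bar\theta$ is $-d(T^l)$, which gives the second.

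(b) Uniformly in $i$, $e_i(\theta_n)-\varepsilon_i=-n^{-1/2}t^\top\nabla\eta(\bar\theta,X_i)+o(n^{-1/2})$. Apply Taylor's formula and the ergodic theorem. The $O(\sqrt n)$ omitted terms $T_j$ are orthogonal, so their contribution is negligible.

(c) The variable $T$ is $\mathcal F_0$-measurable, with $\mathrm E(T\mid\mathcal F_{-1})=0$. By (6),

$$\mathrm E[D_0T]=\sum_{i\ge0}\mathrm E[\xi_ig_iT]=\sum_{i\ge0}\mathrm E[g_i\partial_iT].$$

The terms of $d(T)$ with $i<0$ vanish on integrating over $U_0$. This proves the first identity, and with (a) it gives $\mathrm E[D_0D_0^\top]\succ0$.

Write $\mathcal P_j=\mathrm E(\cdot\mid\mathcal F_j)-\mathrm E(\cdot\mid\mathcal F_{j-1})$. By stationarity and absolute convergence,

$$\mathrm E[D_0D_0^\top]=\sum_l\mathrm E\Big[\xi_0\xi_l\sum_j(\mathcal P_jg_0)(\mathcal P_jg_l)^\top\Big].$$

The inner sum has conditional mean $\mathrm{Cov}(g_0,g_l\mid\varepsilon)$, so this equals (2). The $D_j$ are stationary ergodic martingale differences, which gives the central limit theorem. Finally, approximate $t^\top D_0$ by a function with the first two properties defining $\mathcal T$, and subtract its integral over $u_0$. ∎

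## 3 The information bound for sequential designs

Let $\mathbb P^n_{\theta,Q}$ be the law of the data when the parameter is $\theta$ and the error law is $Q$. Let $Q_\theta$ be the law of the residual process $e^*(\theta)$ under the true $(\bar\theta,P)$. It is stationary and ergodic, so it is an admissible error law, and $Q_{\bar\theta}=P$.

**Theorem 1.** *Assume H1–H3 and $J<\infty$. For $t\in\mathbb R^p$ put $\theta_n=\bar\theta+t/\sqrt n$ and $\mathbb P^n_t=\mathbb P^n_{\theta_n,Q_{\theta_n}}$. Then, under $(\bar\theta,P)$,*

$$\log\frac{d\mathbb P^n_t}{d\mathbb P^n_0}=t^\top\Delta_n-\tfrac12t^\top\mathbf Mt+o_p(1),$$

*where the likelihood ratio is that of the absolutely continuous part.*

The convolution and local asymptotic minimax theorems therefore apply (van der Vaart and Wellner, 1996, Theorems 3.11.2 and 3.11.5). The limit law of any estimator that is regular along this family has $\mathcal N(\mathbf0,\mathbf M^{-1})$ as a convolution factor. Moreover, for all estimators $\tilde\theta^n$, including those that use $\Pi$, and all bounded continuous symmetric quasi-convex losses $\ell\ge0$,

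$$\sup_{F\subset\mathbb R^p\text{ finite}}\ \liminf_{n}\ \max_{t\in F}\ \mathbb E^n_t\,\ell\big(\sqrt n(\tilde\theta^n-\bar\theta)-t\big)\ \ge\ \mathrm E\,\ell\big(\mathcal N(\mathbf0,\mathbf M^{-1})\big). \tag{7}$$

The likelihood cannot be expanded in the usual way. We have no control of the one-step predictive densities of $P$, and $Q_\theta$ may have discontinuous densities. Instead we reveal all the residuals first, and then the random numbers one at a time. The following lemma controls the effect of a single random number.

**Lemma 2.** *Let $J<\infty$. Then $(\varepsilon_1,\dots,\varepsilon_n)$ has a density $r^2$, with $r\ge0$. Let $c$ be predictable with $|c_j|\le\alpha_j$, and put $\alpha=\sum_j\alpha_j$. In $L^2(\mathbb R^n)$,*

$$\|r(\cdot+c)-r\|\le\sqrt J\,\alpha . \tag{8}$$

*Let $\chi$ be a $C_c^\infty$ function of finitely many errors. Let $\chi_j$ be its shift, replaced by 0 if it involves an index outside $\{1,\dots,n\}$. Then*

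$$\Big\|r(\cdot+c)-r\Big(1-\tfrac12\sum_jc_j\chi_j\Big)\Big\|\le\sum_j\alpha_j\big\{\|\xi_j-\chi_j\|+C_\chi\min(1,\alpha)\big\}, \tag{9}$$

*with $C_\chi$ independent of $n$ and $c$.*

*Proof.* Put $\xi_j^n=\mathrm E(\xi_j\mid\varepsilon_1,\dots,\varepsilon_n)$. By (6), the $j$th distributional derivative of the law of $(\varepsilon_1,\dots,\varepsilon_n)$ is $-\xi^n_j$ times that law. Hence the law has a density $r^2\in W^{1,1}$, and $r\in W^{1,2}$ with $\partial_jr=-\xi_j^nr/2$.

The maps $y\mapsto y^a=y+ac(y)$, $0\le a\le1$, preserve Lebesgue measure. The fundamental theorem of calculus along these paths therefore extends by continuity from smooth functions to $W^{1,2}$, giving

$$r(y^1)-r(y)=-\tfrac12\sum_jc_j(y)\int_0^1(\xi_j^nr)(y^a)\,da .$$

This yields (8). Replacing $\xi^n_j$ by $\chi_j$ costs at most $\alpha_j\|\xi_j-\chi_j\|$. Since $\chi$ is bounded and Lipschitz, (8) also gives $\|(\chi_jr)(y^a)-(\chi_jr)(y)\|\le C_\chi\min(1,\alpha)$, and (9) follows. ∎

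*Proof of Theorem 1.* Put $s=n^{-1/2}$ and $Z=(e_1(\theta_n),\dots,e_n(\theta_n))$. The data are a one-to-one function of $(Z,U_1,\dots,U_n)$. Under $\mathbb P_t^n$, $Z$ is independent of $U$ and has the $n$-dimensional marginal law of $Q_{\theta_n}$.

Let $b_j(z,u)=\eta(\theta_n,X_j)-\eta(\bar\theta,X_j)$, computed along the run at $\theta_n$ with errors $z$ and numbers $u$. This is predictable in $z$. Under $\mathbb P^n_0$ the errors equal $Z+b(Z,U)$, so $(Z,U_1,\dots,U_n)$ has density $R^2$, where

$$R(z,u)=r\big(z+b(z,u)\big).$$

Put $R_j=(\int R^2\,du_{j+1}\cdots du_n)^{1/2}$. Thus $R_n=R$, and $R_0^2$ is the density of $Z$.

*Step 1: the initial state.* Start the true experiment at time $-m$, and compare it with a copy that is reset to $(X_0,Y_0)$ at time 0. Given $U$, both residual vectors have densities of the form just described. Their maps $b$ agree up to time 0 and differ by at most $Cs\delta_{0,l}$ at time $l\ge1$.

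After a change of variables, (8) shows that the two laws are within $Cs\,\mathrm E\tau_0$ in total variation. Keep the coordinates $1,\dots,n$ and let $m\to\infty$. It follows that $\mathbb P^n_t$ is within $O(s)$ of the law $R_0^2\,dz\,du$. It is thus enough to prove the stated expansion for $\log(R_0^2/R_n^2)(Z,U)$.

*Step 2: changing one random number.* Let $g_i'$ be $g_i$ with $U_0$ replaced by an independent copy $U'$, and put

$$\Gamma=\sum_{i\ge0}\xi_i\,t^\top(g'_i-g_i).$$

Then $\Gamma\in L^2$ and $\mathrm E(\Gamma\mid\mathcal F_0)=-t^\top D_0$. Also $\Gamma$ changes sign when $U_0$ and $U'$ are exchanged.

Fix $\kappa>0$. Choose $\Gamma^\circ(y,u,u')$ with the same antisymmetry and $\|\Gamma^\circ-\Gamma\|\le\kappa$. We take it to be $C_c^\infty$ in finitely many errors and a dyadic step function of finitely many random numbers. Then

$$T=-\int\Gamma^\circ\,du'\,du_1du_2\cdots$$

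belongs to $\mathcal T$, and $\|T-t^\top D_0\|\le\kappa$.

Let $u^{(j)}$ be $u$ with $u_j$ replaced by $u'$. We claim that, in $L^2(dz\,du\,du')$,

$$\|R(z,u^{(j)})-R(z,u)\|\le Cs\quad\text{for all }j, \tag{10}$$

and that, uniformly for $\sqrt n\le j\le n-\sqrt n$,

$$\big\|R(z,u^{(j)})-R(z,u)\{1-\tfrac s2\Gamma^\circ_j(z,u,u')\}\big\|\le s\{\kappa+o(1)\}. \tag{11}$$

Change variables to $y=z+b(z,u)$. Then $R(z,u)=r(y)$ and $R(z,u^{(j)})=r(y+c)$, where $c=b(z,u^{(j)})-b(z,u)$ is predictable in $y$. We have $c_i=0$ for $i<j$ and, by H2 at $\theta_n$, $|c_{j+l}|\le Cs\delta_{j,l}$. So (10) follows from (8).

By (9) and dominated convergence, $r(y+c)$ differs in norm from $r(y)(1-\frac12\sum_ic_i\chi_i)$ by at most $Cs\{\|\xi_0-\chi\|+o(1)\}$. It remains to compare $s^{-1}\sum_ic_i\chi_i$ with $\Gamma_j^\circ$ in mean square, when $y=\varepsilon$.

The run at $\theta_n$ with errors $Z$ and numbers $U^{(j)}$ coincides with the run at $\bar\theta$ with errors $\varepsilon+c$ and numbers $U^{(j)}$. Write $\gamma_i(y,u)$ for $t^\top\nabla\eta(\bar\theta,X_i)$ along a run at $\bar\theta$. Then

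$$c_i/s=\gamma_i(\varepsilon+c,U^{(j)})-\gamma_i(\varepsilon,U)+O(s). \tag{12}$$

We show that the perturbation $c$ can be removed from the right side. By (8), the law of $(\varepsilon+c,U^{(j)})$ on the coordinates $1,\dots,n$ is within $O(s)$ of that of $(\varepsilon,U)$ in total variation. By H2, for every error sequence, $\gamma_i$ is within $C\delta_{i-m,m}$ of its value for a run restarted at time $i-m$. That value is a fixed bounded measurable function of at most $m$ errors and $m$ random numbers. Approximate it in $L^2$ by a bounded uniformly continuous function. The total variation bound makes the approximation valid at $\varepsilon+c$ as well, and $\max_i|c_i|=O(s)$. Letting first $n$ and then $m$ tend to infinity proves that $c$ can be removed from (12), with an error that is $o(1)$ in $L^2$.

So, for each fixed $l$, $c_{j+l}/s$ differs by $o(1)$ in $L^2$ from the $j$-shift of $t^\top(g_l'-g_l)$. Both are dominated by $C\delta_{j,l}$, which is independent of $\varepsilon$ and has summable norms. Therefore

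$$\Big\|s^{-1}\sum_ic_i\chi_i-\Gamma_j\Big\|\le C\|\xi_0-\chi\|+o(1).$$

Finally, $\Gamma_j$ is within $\kappa$ of $\Gamma_j^\circ(\varepsilon,U,U')$, which is within $O(s)$ of $\Gamma^\circ_j(Z,U,U')$. Since $\|\xi_0-\chi\|$ can be made arbitrarily small, (11) follows.

*Step 3: integrating out later random numbers.* For fixed $(z,u_1,\dots,u_j)$, take the norm in $L^2(du'\,du_{j+1}\cdots du_n)$. This operation is a contraction. It sends $R(z,u^{(j)})$ to $R_{j-1}$ and $R(z,u)$ to $R_j$, so (10) gives

$$\|R_{j-1}-R_j\|\le Cs. \tag{13}$$

It sends $R(1-\frac s2\Gamma_j^\circ)$ to $R_j\{1-\frac s2\bar\Gamma_j+O(s^2)\}$, where

$$\bar\Gamma_j=R_j^{-2}\int\Gamma^\circ_jR^2\,du'\,du_{j+1}\cdots du_n .$$

For some fixed $m$, $\Gamma_j^\circ$ involves no $u_i$ with $i>j+m$, so $R^2$ may be replaced here by $R^2_{j+m}$. Replacing it by $R_j^2$ would give $-T_j(z,u)$. By the Cauchy–Schwarz inequality and (13),

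$$\|R_j(\bar\Gamma_j+T_j)\|\le2\sup|\Gamma^\circ|\,\|R_{j+m}-R_j\|=O(s).$$

Hence (11) gives $\|R_{j-1}-R_j(1+\frac s2T_j)\|\le s\{\kappa+o(1)\}$. Put $\tilde T_j=T_j(z,u)$ for $\sqrt n\le j\le n-\sqrt n$, and $\tilde T_j=0$ otherwise. Using (13) for the remaining $O(\sqrt n)$ indices, we obtain

$$\sum_{j=1}^n\big\|R_{j-1}(1-s\tilde T_j)^{1/2}-R_j\big\|^2\le\kappa^2+o(1). \tag{14}$$

*Step 4: multiplying the ratios.* This step is a standard Hellinger-process argument; compare Kabanov et al. (1986). Under $\mathbb P^n_0$, given $(Z,U_1,\dots,U_{j-1})$, the density of $U_j$ is $R_j^2/R^2_{j-1}$. For large $n$, $1-s\tilde T_j$ is also a density in $u_j$. Let $\omega_j$ be the squared $L^2(du_j)$ distance between their square roots. Then $\mathrm E\sum_j\omega_j$ is the left side of (14).

Put $\rho_j=R_{j-1}(1-s\tilde T_j)^{1/2}/R_j$, evaluated at $(Z,U)$. The conditional mean of $\rho_j-1$ is $-\omega_j/2$, and its conditional second moment is at most $\omega_j$. Thus

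$$\mathrm E\sum_j(\rho_j-1)^2\le\kappa^2+o(1),\qquad \mathrm E\Big|\sum_j(\rho_j-1)\Big|\le\kappa+\kappa^2/2+o(1).$$

So $\sum_j\log\rho_j\to0$ in probability as $n\to\infty$ and then $\kappa\to0$. By Lemma 1(b),

$$\begin{aligned}\log\frac{R_0^2}{R_n^2}&=2\sum_j\log\rho_j-\sum_j\log(1-s\tilde T_j)\\&=2\sum_j\log\rho_j+s\sum_{j=1}^nT_j(\varepsilon,U)-t^\top d(T)+\tfrac12\mathrm ET^2+o_p(1).\end{aligned}$$

By orthogonality, $\|s\sum_jT_j(\varepsilon,U)-t^\top\Delta_n\|\le\kappa$. By Lemma 1(c), both $t^\top d(T)$ and $\mathrm ET^2$ tend to $t^\top\mathbf Mt$ as $\kappa\to0$. This completes the proof. ∎

*Example 1.* Suppose that the errors happen to be i.i.d., with density $f$ and finite Fisher information $i(f)$. For $l>0$, $\xi_l$ is centred and independent of $\xi_0\mathrm{Cov}(g_0,g_l\mid\varepsilon)$. So (2) reduces to

$$\mathbf M=i(f)\,\mathrm E\{\mathrm{Var}(g_0\mid\varepsilon)\}=i(f)\,\mathrm{Var}(g_0)-i(f)\,\mathrm{Var}\{\mathrm E(g_0\mid\varepsilon)\}.$$

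The term $i(f)\mathrm{Var}(g_0)$ is the usual information when the error law is known up to its level. In view of Theorem 2 below, adaptation to an unknown ergodic law is possible at such a $P$ if and only if $\mathrm E(g_0\mid\varepsilon)$ is almost surely constant.

*Example 2.* Take $\eta(\theta,x)=\theta x$, with $x=\pm1$ and $\bar\theta=0$. With probability $a\in(0,1)$ apply the relay rule $X_j=-\mathrm{sign}(Y_{j-1})$, and otherwise toss a fair coin. Given $\varepsilon$, the $X_j$ are independent with variance $1-a^2$. Hence $\mathbf M=(1-a^2)J$ for every error law with $J<\infty$. For independent errors and $a=0.9$, not knowing that they are independent costs 81% of the information.

Now let the errors be centred Gaussian with nonzero correlation at lag one. Then $\mathrm E[X_0\varepsilon_0]\ne0$ in the stationary regime, so least squares is inconsistent. For small $\theta$ of the appropriate sign, $\mathrm E\,e^*_0(\theta)^2<\mathrm E\varepsilon_0^2$. By the maximum entropy property of the normal law, the symmetrized residual then has smaller entropy at $\theta$ than at $\bar\theta$. The population criterion of PTW, which was designed for independent errors, is therefore not minimized at the true value.

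## 4 Efficient estimation for sequential designs

**Theorem 2.** *Assume H1–H3 and (4), and let $\hat{\mathbf M}_n=\nabla^2\hat H_n(\hat\theta^n)$.*

*(i) Whether or not $J$ is finite, $\sqrt n(\hat\theta^n-\bar\theta)=O_p(1)$, and for every $x>0$,*

$$\liminf_n\mathrm P\big\{n(\hat\theta^n-\bar\theta)^\top\hat{\mathbf M}_n(\hat\theta^n-\bar\theta)\le x\big\}\ge\mathrm P(\chi_p^2\le x).$$

*(ii) If $J<\infty$, then $\hat{\mathbf M}_n\xrightarrow{\rm p}\mathbf M$ and*

$$\sqrt n(\hat\theta^n-\bar\theta)=\mathbf M^{-1}\Delta_n+o_p(1)\xrightarrow{\rm d}\mathcal N(\mathbf0,\mathbf M^{-1}).$$

*(iii) Let $J<\infty$ and $\sqrt n(\theta_n-\bar\theta)\to t$. Let $P_n$ be any error laws for which $\mathbb P^n_{\theta_n,P_n}$ is contiguous to $\mathbb P^n_{\bar\theta,P}$. Then $\sqrt n(\hat\theta^n-\theta_n)\xrightarrow{\rm d}\mathcal N(\mathbf0,\mathbf M^{-1})$ under $\mathbb P^n_{\theta_n,P_n}$.*

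The alternatives in Theorem 1 are contiguous, by Le Cam's first lemma. So $\hat\theta^n$ gives equality in (7), and by (iii) no other contiguous family gives a larger bound.

As in the plan outlined by PTW, the proof has three steps: (A) locate the global minimizer, (B) expand the criterion at $\bar\theta$, and (C) identify its gradient with the efficient score. Ergodicity provides no rate of convergence, so every rate below comes from the randomization, conditionally on $\varepsilon$.

*Proof.* The letter $L$ denotes deterministic factors of size $n^{o(1)}$, which may change from line to line. By (4), $q^k$ and $A^k$ are at most $L$. So are $\varphi$, $1/\varphi$ and the absolute values of the derivatives of $\varphi$ up to order three.

Let $dw$ be the uniform probability on $\{1,\dots,q\}^k$. Define two densities with respect to $dz\,dw$:

$$F_\theta(z,w)=\frac{q^k}{N}\sum_i\varphi(z-e_{[i]}(\theta))\,1\{W_i=w\},\qquad \bar F_\theta=\mathrm E(F_\theta\mid\varepsilon).$$

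Then $k\hat H_n(\theta)$ is the mutual information of $z$ and $w$ under $F_\theta$. Define $k\bar H_n(\theta)$ in the same way from $\bar F_\theta$. The $w$-marginal of $\bar F_\theta$ is uniform. Also $\bar F_{\bar\theta}(z,w)=f_*(z)$, where $f_*=\hat f^{\bar\theta}$ depends only on $\varepsilon$. In particular $\bar H_n(\bar\theta)=0$.

Resampling $U_j$ changes $F_\theta$ and its first two $\theta$-derivatives by at most $L\tau_j/n$. The Efron–Stein inequality, applied given $\varepsilon$, yields

$$\mathrm E\int|\nabla^mF_\theta-\nabla^m\bar F_\theta|^2\,dz\,dw\le L/n,\qquad m=0,1,2. \tag{15}$$

By Chebyshev's inequality and a union bound, the event $\Omega_n=\{N_w\ge Nq^{-k}/2\text{ for all }w\}$ has probability tending to one. On $\Omega_n$, both $F_\theta$ and $\bar F_\theta$ lie in $[1/L,L]$, and the first three derivatives of $\hat H_n$ and $\bar H_n$ are bounded by $L$.

We shall use the following fact about averages. Let $T\in\mathcal T$, and let $b$ be such that $T_b$ involves only indices in $\{1,\dots,k\}$. For large $n$, periodic continuation makes $T_b$ a function of $(z,w)$. Since $h\to0$ and $A\to\infty$,

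$$(\varphi*T_b)(e^*_{[i]}(\theta),W_i)-T_{i+b}(e^*(\theta),U)\to0\quad\text{in }L^1, \tag{16}$$

where the convolution is in $z$. The law of this difference does not depend on $i$ or $b$. The same holds for $T^2$ and for the derivatives of $T$. By the mean ergodic theorem, averages over $i$ of such terms converge in $L^1$ to their stationary expectations, uniformly in $b$. This remains true with a factor $\nabla\eta$ at a fixed lag, and after conditioning on $\varepsilon$.

**A) Localization.** By (15), $\mathrm E[1_{\Omega_n}|\hat H_n(\theta)-\bar H_n(\theta)|]\le Ln^{-1/2}$ for each $\theta$. Take a grid of mesh $n^{-\beta}$, with $\beta=1/(2p+2)$. It has $O(n^{p\beta})$ points, so

$$\sup_\Theta|\hat H_n-\bar H_n|=O_p(Ln^{-\beta}). \tag{17}$$

Take the functions $T^l$ of Lemma 1(a), at a fixed position $b$, and put $\Xi_l(\theta)=\int T^l_b\bar F_\theta$. Since $\int T_b^l\,dw=0$, we have $\Xi_l(\bar\theta)=0$, and Pinsker's inequality gives

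$$k\bar H_n(\theta)\ge\frac{\Xi_l(\theta)^2}{2\sup|T^l|^2}.$$

By (16), $\nabla\Xi_l(\theta)\to\nabla\mathrm ET^l(e^*(\theta),U)$ in probability. The convergence is uniform in $\theta$, because these gradients have Lipschitz constants that do not depend on $n$. By Lemma 1(a), with probability tending to one, $k\bar H_n(\theta)\ge c|\theta-\bar\theta|^2$ throughout $\Theta$. Together with (17), this gives

$$|\hat\theta^n-\bar\theta|=O_p(Ln^{-\beta/2}). \tag{18}$$

**B) Expansion.** Define

$$\lambda(z,w)=-\frac{\nabla\bar F_{\bar\theta}(z,w)-\int\nabla\bar F_{\bar\theta}(z,w')\,dw'}{f_*(z)},\qquad \mathbf M_n=\frac1k\int\lambda\lambda^\top f_* .$$

These depend only on $\varepsilon_1,\dots,\varepsilon_n$. We have $|\lambda|\le L$ and $\int\lambda\,dw=0$. For a bounded $G(z,w)$ with $\int G\,dw=0$, possibly depending on $\varepsilon$, put

$$V[G]=\frac{\sqrt n}{kN}\sum_i(\varphi*G)(\varepsilon_{[i]},W_i),\qquad V_n=V[\lambda].$$

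Given $\varepsilon$, the summands are centred, and are independent within each residue class of $i$ modulo $k$. Apply the Cauchy–Schwarz inequality over the classes, and then Jensen's inequality. For scalar $G$ this gives

$$\mathrm E(V[G]^2\mid\varepsilon)\le\frac{n}{kN}\int G^2f_*,\qquad\text{and hence}\qquad \mathrm E(V_nV_n^\top\mid\varepsilon)\preceq\frac nN\mathbf M_n . \tag{19}$$

Differentiating $\int G\bar F_\theta$ at $\bar\theta$ gives

$$\int\lambda Gf_*=\frac1N\sum_i\sum_{b=1}^k\mathrm E\big[\nabla\eta(\bar\theta,X_{i+b})\,\partial_b(\varphi*G)(\varepsilon_{[i]},W_i)\mid\varepsilon\big], \tag{20}$$

where $\partial_b$ acts on the $b$th coordinate of the block, with the function $G$ held fixed.

The $w$-marginal of $F_\theta$ does not depend on $\theta$. With $\Lambda_\theta=\log(F_\theta/\hat f^\theta)$, we therefore have on $\Omega_n$

$$k\nabla\hat H_n=\int\Lambda_\theta\nabla F_\theta,\qquad k\nabla^2\hat H_n=\int\Lambda_\theta\nabla^2F_\theta+\int F_\theta\,\nabla\Lambda_\theta\nabla\Lambda_\theta^\top .$$

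Moreover, $\Lambda_{\bar\theta}=(F_{\bar\theta}-f_*)/f_*+O(L|F_{\bar\theta}-f_*|^2)$. Both $F_{\bar\theta}-f_*$ and $\lambda$ integrate to zero in $w$, so (15) gives

$$k\nabla\hat H_n(\bar\theta)=\int\frac{F_{\bar\theta}-f_*}{f_*}\nabla\bar F_{\bar\theta}+O_p(L/n)=-\int\lambda F_{\bar\theta}+O_p(L/n).$$

The same bound (15) gives $\nabla^2\hat H_n(\bar\theta)=\mathbf M_n+O_p(Ln^{-1/2})$. By (18), $\hat\theta^n$ is interior with probability tending to one. Using the bound on third derivatives, we conclude that

$$\{\mathbf M_n+o_p(1)\}\sqrt n(\hat\theta^n-\bar\theta)=V_n+o_p(1),\qquad\hat{\mathbf M}_n=\mathbf M_n+o_p(1). \tag{21}$$

Next we bound $\mathbf M_n$ from below. For $T\in\mathcal T$ with $\mathrm ET^2>0$, let $G=\sum_bT_b$, summed over the $k-O(1)$ admissible positions. The $T_b$ are orthogonal in $w$. So (16) and (20) give $k^{-1}\int G^2f_*\to\mathrm ET^2$ and $k^{-1}\int\lambda Gf_*\to d(T)$ in probability. By the Cauchy–Schwarz inequality,

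$$\mathbf M_n\succeq\frac{d(T)d(T)^\top}{\mathrm ET^2}-o_p(1)\,\mathbf I. \tag{22}$$

By Lemma 1(a), there is $c>0$ such that $\mathbf M_n\succeq c\mathbf I$ with probability tending to one. Then (19) and (21) give

$$\mathbf M_n^{1/2}\sqrt n(\hat\theta^n-\bar\theta)=\mathbf M_n^{-1/2}V_n+o_p(1)=O_p(1).$$

This proves $\sqrt n$-consistency. It also shows that the statistic in (i) equals $|\mathbf M_n^{-1/2}V_n|^2+o_p(1)$.

Fix any sequence of error paths with $\mathbf M_n\succeq c\mathbf I$. Then $\mathbf M_n^{-1/2}V_n$ is a sum of centred $k$-dependent terms bounded by $Ln^{-1/2}$. Split it into groups of $\lfloor n^{1/4}\rfloor$ terms, separated by gaps of $k$ terms. The gaps have total variance $O(Ln^{-1/4})$, and the groups are independent and bounded by $Ln^{-1/4}$. By Lindeberg's theorem and (19), every subsequential limit is $\mathcal N(\mathbf0,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma\preceq\mathbf I$. This proves (i).

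**C) The gradient is the efficient score.** Let $J<\infty$ and fix $t\neq0$. Put $\mu_n=t^\top\mathbf M_nt$ and $\mu=t^\top\mathbf Mt$. Letting $T$ approach $t^\top D_0$ in (22) gives

$$\mathrm E(\mu-\mu_n)_+\to0. \tag{23}$$

We now show that

$$\mathrm E[(t^\top V_n)(t^\top\Delta_n)]=\mathrm E\mu_n+o(1). \tag{24}$$

The vector $V_n$ is $\mathcal F_n$-measurable and $\mathrm E(V_n\mid\mathcal F_0)=0$. Telescoping the conditional expectations in $\sum_jD_j$ shows that the left side of (24) equals

$$n^{-1/2}\sum_{j\ge1}\mathrm E[\xi_j\,(t^\top g_j)(t^\top V_n)].$$

The terms with $j>n$ vanish by (6), since neither $g_j$ nor $V_n$ depends on $\varepsilon_j$.

For $j\le n$, the function $\lambda$ need not be differentiable in $\varepsilon_j$. Let $\lambda^{(j)}$ be $\lambda$ recomputed with $\varepsilon_j$ set to 0. By H2, this changes $f_*$ and $\nabla\bar F_{\bar\theta}$ by at most $L/n$. Since $f_*\ge1/L$, we get $\sup|\lambda-\lambda^{(j)}|\le L/n$. By (19), replacing $V_n$ by $V[\lambda^{(j)}]$ in the $j$th term changes the whole expression by $O(Ln^{-1/2})$.

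Neither $\lambda^{(j)}$ nor $g_j$ depends on $\varepsilon_j$, so (6) now turns the expression into

$$\frac1{kN}\sum_i\sum_{b=1}^k\mathrm E\big[(t^\top g_{i+b})\,\partial_b(\varphi*t^\top\lambda^{(i+b)})(\varepsilon_{[i]},W_i)\big].$$

Replacing $\lambda^{(i+b)}$ by $\lambda$, and $g_{i+b}$ by $\nabla\eta(\bar\theta,X_{i+b})$, costs $O(L/n)$. By (20) with $G=t^\top\lambda$, the result is $\mathrm E\mu_n$. This proves (24).

Combining (19), (24) and $\mathrm E(t^\top\Delta_n)^2=\mu$, we obtain

$$0\le\mathrm E(t^\top V_n-t^\top\Delta_n)^2\le\mu-(2-n/N)\,\mathrm E\mu_n+o(1).$$

Hence $\limsup\mathrm E\mu_n\le\mu$. With (23), this gives $\mu_n\to\mu$ in $L^1$, and the same inequality then gives $t^\top(V_n-\Delta_n)\to0$ in $L^2$. Since $t$ is arbitrary, $\mathbf M_n\to\mathbf M$ in probability, and (ii) follows from (21).

For (iii), fix $a\in\mathbb R^p$ and choose $T\in\mathcal T$ with $\|T-a^\top\mathbf M^{-1}D_0\|\le\kappa$. By (ii) and Lemma 1(b,c), the statistic

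$$\sqrt n\,a^\top(\hat\theta^n-\theta_n)-n^{-1/2}{\sum}'T_j(e(\theta_n),U)$$

tends to zero in $\mathbb P^n_{\bar\theta,P}$-probability as $n\to\infty$ and then $\kappa\to0$. By contiguity the same holds under $\mathbb P^n_{\theta_n,P_n}$, and so does the convergence $n^{-1}\sum'T_j^2(e(\theta_n),U)\to\mathrm ET^2$.

Under $\mathbb P^n_{\theta_n,P_n}$ the residuals $e(\theta_n)$ are the errors, so they are independent of $U$. The $T_j(e(\theta_n),U)$ are therefore bounded martingale differences whose mean square converges in probability to $\mathrm ET^2$. By the martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2), their normalized sum tends to $\mathcal N(0,\mathrm ET^2)$. Since $\mathrm ET^2\to a^\top\mathbf M^{-1}a$ as $\kappa\to0$, (iii) follows. ∎
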